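# Size versus accuracy of reduced systems in interior-point methods for bound-constrained optimization: oracle bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ek and Forsgren approximate the Newton direction of an interior-point method by solving one linear system in the inactive variables. Under strict complementarity their error is $O(\mu^2)$, where $\mu$ is the barrier parameter. We study how far this can be improved when the Hessian is accessed through $k$ adaptively chosen linear systems of sizes $m_1,\dots,m_k$.

First, let the Hessian lie between two known diagonal matrices. In a scaled norm, the least worst-case error of a deterministic method then lies between $\varepsilon_0\prod_j q_{m_j+4j}$ and $\varepsilon_0\prod_j q_{m_j+1}$. Here $\varepsilon_0$ and $q_1\ge q_2\ge\cdots$ are explicit functions of the known data. A short recurrence achieves the upper bound.

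Second, consider strictly convex quadratic problems in $n$ variables with a prescribed solution. Let a randomized method, started afresh for each $\mu$, use sizes at most $n-3k-3$. For almost every Hessian and almost every weighted central path, its error is not $o(\mu^{s+1})$ under strict complementarity, and not $o(\mu^{s+1/2})$ if at least two constraints are degenerate. Here $s$ counts only the systems of size greater than $\bar m-3k-3$, where $\bar m$ is the number of zero multipliers. Both orders are attained with $s$ systems of size $\bar m$.

**Keywords:** interior-point methods, bound-constrained optimization, reduced linear systems, oracle complexity, lower bounds.

## 1 Introduction

We consider the linear algebra of primal-dual interior-point methods for
$$
\text{minimize } f(x)\quad\text{subject to } x\ge0, \tag{P}
$$
with $f\in C^2(\mathbb R^n)$. Two-sided bounds are discussed in the Appendix.

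The Newton matrix of such a method is the Hessian plus a positive diagonal matrix. Some of the diagonal entries grow without bound as $\mu\to0$. This has long been used to approximate the Newton direction by means of smaller systems [9, 13] and to construct preconditioners [4].

Ek and Forsgren [3] obtain the active components of the direction from a closed formula, and the inactive components from a reduced system. They prove an $O(\mu^2)$ error bound under strict complementarity. They also observe that a larger reduced system may buy more accuracy, and they test their approach on problems where strict complementarity typically fails. This raises the question of what a reduced system of a given size can achieve at best.

The standard lower bounds for linear systems count matrix-vector products; see Nemirovsky [10] for deterministic methods and [1, 2, 11] for randomized ones. They do not apply here, since one reduced solve may do the work of many products. For two-level iterations with a given matrix and smoother, the best coarse space of a given dimension is known [14], but this concerns one stationary iteration. We know of no earlier lower bound for adaptively chosen reduced systems in terms of their sizes.

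We give two such bounds, in a model where the Hessian is reached through linear systems of the method's own choice.

The first is non-asymptotic. It concerns deterministic methods and Hessians between two known diagonal matrices. Each variable is assigned a Chebyshev factor $q_i$, computed from $x_i/\lambda_i$ and the two bounds, and the factors are sorted decreasingly. A solve of size $m$ can always multiply the worst-case error bound by $q_{m+1}$. The $j$th solve cannot do better than $q_{m+4j}$. No constant is lost between the two bounds.

The second concerns one fixed strictly convex quadratic problem as $\mu\to0$. It holds for almost every Hessian and weighted central path. The method may be randomized and may know the diagonal of the Hessian and the solution, but it keeps no information from earlier values of $\mu$. Three consequences in this setting are as follows.

- Under strict complementarity, no single system of size at most $n-6$ improves the order $\mu^2$ of [3].
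- With at least two degenerate constraints, such a system gives at best order $\mu^{3/2}$. If its size falls six or more below the number of zero multipliers, the best order is $\mu^{1/2}$, which the zero direction also attains.
- The same lower bounds hold when the aim is the next point on the barrier trajectory. In contrast, we show that the approximate higher-order step of [3], which solves one full system, comes within $O(\mu^3)$ of that point under strict complementarity.

Section 2 describes the Newton system and the model. Section 3 treats the worst case and Section 4 treats fixed problems. Section 5 summarizes the results and their limitations.

## 2 Background

Let $x>0$ and $\lambda>0$ be the current iterate, with $X=\operatorname{diag}(x)$, $\Lambda=\operatorname{diag}(\lambda)$ and $H=\nabla^2f(x)$. Let $e$ be the vector of ones. The barrier trajectory consists of the positive zeros of
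$$
F_\mu(x,\lambda)=(\nabla f(x)-\lambda,\ X\lambda-\mu e).
$$
For $\mu^+=\sigma\mu$, with $0<\sigma<1$ fixed, the Newton direction solves
$$
\begin{bmatrix}H&-I\\ \Lambda&X\end{bmatrix}
\begin{bmatrix}\Delta x^N\\ \Delta\lambda^N\end{bmatrix}=-F_{\mu^+}(x,\lambda). \tag{1}
$$
With $D=X^{-1}\Lambda$ and $b=\mu^+X^{-1}e-\nabla f(x)$, this is equivalent to
$$
(H+D)\Delta x^N=b,\qquad \Delta\lambda^N=\mu^+X^{-1}e-\lambda-D\Delta x^N. \tag{2}
$$
Unmarked norms are Euclidean or spectral, and arithmetic is exact.

**Definition 2.1 (Solve of size $m$).** A solve of size $m$ is specified by $v_0\in\mathbb R^n$, $P,Q\in\mathbb R^{n\times m}$, $B\in\mathbb R^{m\times m}$ and $h\in\mathbb R^m$. The system
$$
P^TH(v_0+Qy)+By=h
$$
is solved for $y$. The *answer* is the pair $(v,Hv)$, where $v=v_0+Qy$. The solve *fails* if $P^THQ+B$ is singular.

**Definition 2.2 (Method).** A method is given $x$, $\lambda$, $\nabla f(x)$, $\mu$ and $\sigma$. It performs $k\ge1$ solves, each chosen from the earlier answers, and returns an approximation. All other computation is free. If a solve fails, the error is infinite.

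A solve of size zero is a Hessian-vector product. The definition also covers principal submatrices with arbitrary shifts, and Galerkin or Petrov–Galerkin systems on arbitrary subspaces. The full approximate solution of [3] uses one solve, and its Schur-based variant also uses the diagonal of $H$.

We will repeatedly use two properties of a solve.

- **(S1)** The vector $v$ lies in $\operatorname{span}(v_0)+\operatorname{range}(Q)$. This space is known in advance and has dimension at most $m+1$.
- **(S2)** If $H'v=Hv$, then for $H'$ the solve either fails or has the same answer.

## 3 Worst-case accuracy

In this section $x$, $\lambda$ and $b$ are fixed and arbitrary, and only $H$ is unknown. Its diagonal is not given.

**Assumption 1.** The method knows diagonal matrices $\underline H\prec\overline H$ with $D+\underline H\succ0$, and $H$ belongs to $\mathcal H=\{H=H^T:\underline H\preceq H\preceq\overline H\}$.

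Put
$$
G_+=(D+\underline H)^{-1},\quad G_-=(D+\overline H)^{-1},\quad \Gamma=G_+-G_-,\quad \varepsilon_0=\tfrac12\|\Gamma^{1/2}b\|,
$$
and
$$
\kappa_i=\frac{\lambda_i+x_i\overline H_{ii}}{\lambda_i+x_i\underline H_{ii}},\qquad q_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}.
$$
Number the variables so that $\kappa_1\ge\dots\ge\kappa_n$. For $i>n$, set $\kappa_i=1$ and $q_i=0$.

We measure the error by $\|\Gamma^{-1/2}(\Delta x-\Delta x^N)\|$. If $\underline H$ and $\overline H$ are fixed positive multiples of $I$, then $\Gamma^{-1/2}$ is within constant factors of $I+D$. With $\Delta\lambda$ recovered as in (2), our measure is then equivalent to the primal-dual error used in [3].

### 3.1 An approximate solution

Each step of Algorithm 1 follows the pattern of [3]: some components come from a diagonal formula, and the others from a reduced system. The difference lies in the formula, which uses two auxiliary vectors $y_\pm$ and their residuals $r_\pm$.

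**Algorithm 1** (sizes $0\le m_1,\dots,m_k\le n$).

Set $y_+=y_-=0$ and $r_+=r_-=b$. For $j=1,\dots,k$:

1. Let $\mathcal I_j=\{1,\dots,m_j\}$, with complement $\mathcal A_j$. Set $\tau=\sqrt{\kappa_{m_j+1}}$ and $q=q_{m_j+1}$.
2. Set $\bar v=\big[(y_++G_+r_+)+\tau(y_-+G_-r_-)\big]/(1+\tau)$.
3. Set $v_{\mathcal A_j}=\bar v_{\mathcal A_j}$ and solve $(H+D)_{\mathcal I_j\mathcal I_j}v_{\mathcal I_j}=b_{\mathcal I_j}-H_{\mathcal I_j\mathcal A_j}v_{\mathcal A_j}$.
4. With $r=b-(H+D)v$, update
$$
(y_+,r_+)\leftarrow q(y_+,r_+)+(1-q)(v,r),\qquad (y_-,r_-)\leftarrow-q(y_-,r_-)+(1+q)(v,r).
$$

Return $\Delta x=\tfrac12(y_++G_+r_++y_-+G_-r_-)$.

**Proposition 3.1.** *Under Assumption 1, Algorithm 1 satisfies*
$$
\|\Gamma^{-1/2}(\Delta x-\Delta x^N)\|\le\varepsilon_0\prod_{j=1}^kq_{m_j+1}.
$$

*Proof.* Let $S=H+D$, $U=G_+-S^{-1}$ and $W=S^{-1}-G_-$. Then $U,W\succeq0$ and $U+W=\Gamma$. The updates preserve $r_\pm=b-Sy_\pm$, so
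$$
y_++G_+r_+=\Delta x^N+Ur_+,\qquad y_-+G_-r_-=\Delta x^N-Wr_-. \tag{3}
$$
Define $\Phi=r_+^TUr_++r_-^TWr_-$. Initially $\Phi=4\varepsilon_0^2$.

In step $j$, the residual $r$ vanishes on $\mathcal I_j$ and $v-\bar v$ vanishes on $\mathcal A_j$. Hence
$$
r^T(\bar v-\Delta x^N)=r^T(v-\Delta x^N)=-r^TS^{-1}r.
$$
By (3), this reads
$$
r^T(Ur_+-\tau Wr_-)=-(1+\tau)\,r^TS^{-1}r.
$$
We have $1+q=\tau(1-q)$, $(1-q)(1+\tau)=2$ and $(1-q)^2(\tau^2-1)=4q$. The new value of $\Phi$ is therefore
$$
\begin{aligned}
\Phi'&=q^2\Phi+2q(1-q)\,r^T(Ur_+-\tau Wr_-)+(1-q)^2\,r^T(U+\tau^2W)r\\
&=q^2\Phi+(1-q)^2\,r^T(G_+-\tau^2G_-)r.
\end{aligned}
$$
The last term is nonpositive, because $(G_+)_{ii}=\kappa_i(G_-)_{ii}$ and $\kappa_i\le\tau^2$ on $\mathcal A_j$. Thus $\Phi'\le q^2\Phi$.

At termination, (3) gives $\Delta x-\Delta x^N=\frac12(Ur_+-Wr_-)$. By the Cauchy–Schwarz inequality,
$$
|a^T(Ur_+-Wr_-)|^2\le(a^T\Gamma a)\,\Phi\quad\text{for every } a.
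$$
The error is thus at most $\frac12\sqrt\Phi$. ∎

Suppose that all $m_j=0$ and that $D$, $\underline H$, $\overline H$ are multiples of $I$. The bound is then classical: it is the error of Chebyshev's best polynomial approximation of $1/t$, see [7, Theorem 2.1]. Proposition 3.1 retains the Chebyshev factor even if the reduced system changes at every step. For general variable preconditioners this acceleration can be lost [6].

### 3.2 A lower bound

We answer the solves adversarially, as in [10]. The adversary keeps an interval of matrices consistent with its answers. Such intervals go back to Krein's extension theory [8]. The width that we track plays the role of the gap between the two Gauss–Radau bounds [5].

The following lemma provides two admissible matrices whose difference cannot be detected by a solve that omits the direction $w$.

**Lemma 3.2.** *Let $G\succ0$, and let $w,z$ be unit vectors with $z\perp w$ and $z\perp Gw$. Put $\xi=\|(I+2G)w\|>1$, and define $q\in(0,1)$ by $q+1/q=2\xi$. Then there are a symmetric matrix $K$ and a vector $g$ such that*
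$$
0\preceq K\preceq I-gg^T,\qquad g^Tz=q,
$$
*and $(G+K)w$ is a nonzero multiple of $g$.*

*Proof.* Let $a=(I+2G)w/\xi$, which is a unit vector orthogonal to $z$. Put $\gamma=\sqrt{(1-q^2)/2}$ and $g=\gamma a+qz$. Then
$$
\|g\|^2=\tfrac12(1+q^2)=\xi q=1-\gamma^2.
$$
The component $h$ of $\xi a$ orthogonal to $g$ satisfies
$$
\|h\|^2=\xi^2q^2/\|g\|^2=1-\gamma^2.
$$
Let $N=(I-gg^T)^{1/2}$. Then $Nh=h$ and
$$
\|Nw\|^2=1-\gamma^2(a^Tw)^2\ge\|h\|^2.
$$
Hence there is a symmetric $R$ with $\|R\|\le1$ and $RNw=-h$. One may take a multiple of a reflection or of the identity.

Set $K=\frac12N(I+R)N$. Then $0\preceq K\preceq N^2$ and
$$
2(G+K)w=\xi a-h-(g^Tw)g.
$$
This is a multiple of $g$, and it is nonzero since $G+K\succ0$. ∎

**Theorem 3.3.** *Under Assumption 1, for every deterministic method there is an $H\in\mathcal H$ such that*
$$
\|\Gamma^{-1/2}(\Delta x-\Delta x^N)\|\ge\varepsilon_0\prod_{j=1}^kq_{m_j+4j}.
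$$
*Here $m_1,\dots,m_k$ are the sizes, possibly chosen adaptively, that the method uses on $H$.*

*Proof.* We may assume that $b\ne0$ and that the method never fails on $\mathcal H$. Introduce
$$
G=\Gamma^{-1}G_-,\qquad K=\Gamma^{-1/2}\big((H+D)^{-1}-G_-\big)\Gamma^{-1/2},\qquad \beta=\Gamma^{1/2}b.
$$
The map $H\mapsto K$ is a bijection from $\mathcal H$ onto $\{0\preceq K\preceq I\}$, and
$$
\Gamma^{-1/2}\Delta x^N=(G+K)\beta,\qquad (I+2G)_{ii}=\frac{\kappa_i+1}{\kappa_i-1}=\frac{q_i+1/q_i}{2}. \tag{4}
$$
For an answer $(v,Hv)$, put $t=\Gamma^{1/2}(H+D)v$. Then $\Gamma^{-1/2}v=(G+K)t$. By (S2), every admissible $K'$ that reaches this solve and satisfies $K't=Kt$ gives the same answer.

After $j$ solves we maintain matrices $0\preceq\underline K\preceq\overline K\preceq I$ with three properties:

1. The matrices $\underline K$ and $I-\overline K$ have rank at most $j$.
2. All $K$ between $\underline K$ and $\overline K$ give the same first $j$ answers.
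3. With $M=(\overline K-\underline K)^{1/2}$ and $\rho=\|M\beta\|$, we have $\rho\ge2\varepsilon_0\prod_{i\le j}q_{m_i+4i}$.

Initially $\underline K=0$ and $\overline K=I$. If the method ever chooses $m_j>n-4j$, the theorem holds trivially for any matrix in the current interval. Assume that this does not happen, so that $\rho$ stays positive.

At each stage put $z=M\beta/\rho$. Let $\mathcal Z$ be the space of vectors orthogonal to $\beta$ and to the ranges of $\underline K$ and $I-\overline K$. Every $w\in\mathcal Z$ satisfies
$$
\underline Kw=0,\qquad Mw=w,\qquad w\perp z.
$$

*The $j$th solve.* Before this solve, $\mathcal Z$ has codimension at most $2j-1$. Let $Y$ be the space in (S1). The conditions
$$
w\perp\Gamma^{-1/2}Y,\qquad w\in\mathcal Z,\qquad Gw\in\mathcal Z
$$
amount to at most $m_j+4j-1$ homogeneous linear equations. They therefore hold for some unit vector $w$ supported on the first $m_j+4j$ coordinates.

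Apply Lemma 3.2 to obtain $K$, $g$ and $q$. By (4), $q\ge q_{m_j+4j}$. Define
$$
K_j=\underline K+MKM,\qquad g_j=Mg.
$$
Then $\underline K\preceq K_j\preceq K_j+g_jg_j^T\preceq\overline K$ and $g_j^T\beta=q\rho$. Moreover, $(G+K_j)w=M(G+K)w$ is a nonzero multiple of $g_j$.

Answer the solve according to $K_j$. Since $v\in Y$, we have $0=w^T(G+K_j)t$, and hence $g_j^Tt=0$.

For $T\succeq0$, write $[T]=Ttt^TT/(t^TTt)$, with $[T]=0$ if $Tt=0$. This matrix has rank at most one and satisfies $0\preceq[T]\preceq T$ and $[T]t=Tt$. Set
$$
\underline K'=\underline K+[K_j-\underline K],\qquad \overline K'=\overline K-[\overline K-K_j-g_jg_j^T].
$$
Property 1 is clear. We also have
$$
\underline K\preceq\underline K'\preceq K_j\preceq K_j+g_jg_j^T\preceq\overline K'\preceq\overline K.
$$
Thus the new value of $\rho$ is at least $g_j^T\beta=q\rho$, which gives property 3. Finally, $\underline K't=K_jt=\overline K't$. Every matrix between $\underline K'$ and $\overline K'$ therefore maps $t$ to $K_jt$, which gives property 2.

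*The output.* After $k$ solves, $\mathcal Z$ has codimension at most $2k+1<4k\le n$. Take a unit vector $w\in\mathcal Z$. The matrices
$$
K_\pm=\underline K+\tfrac12M(w\pm z)(w\pm z)^TM
$$
lie in the final interval, so they lead to the same output. Since $(K_+-K_-)\beta=\rho w$, equation (4) shows that the error is at least $\rho/2$ for one of them. ∎

The two bounds coincide whenever $\kappa_{m_j+1}=\kappa_{m_j+4j}$ for all $j$. In general, Algorithm 1 matches any deterministic method with prescribed sizes if its $j$th system is enlarged by at most $4j-1$ variables. For scalar Hessian bounds it simply keeps the variables with the largest ratios $x_i/\lambda_i$. Some shift of the index with $j$ is unavoidable, since $n$ products determine $H$.

The restriction to deterministic methods is needed. Take $D=\overline H=I$ and $\underline H=0$. Fix four randomly chosen components at zero and solve for the rest. By Galerkin optimality, the mean square error is $O(\|b\|^2/n)$, whereas the bound in Theorem 3.3 is a fixed positive multiple of $\|b\|$. The next section shows that randomization nevertheless does not improve the order in $\mu$.

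## 4 Asymptotic accuracy for a fixed problem

The Hessian in Theorem 3.3 depends on the iterate. In [3], the problem is fixed while $\mu\to0$, and we now turn to that situation.

Fix $x^*,\lambda^*\ge0$ with $x^{*T}\lambda^*=0$. Up to an additive constant, the strictly convex quadratics with this primal-dual solution are
$$
f(x)=\lambda^{*T}(x-x^*)+\tfrac12(x-x^*)^TH(x-x^*),\qquad H\succ0.
$$
Let $\mathcal A=\{i:\lambda_i^*>0\}$ and $\mathcal I=\{i:x_i^*>0\}$. Let $\mathcal J$ contain the remaining, degenerate, indices. Put
$$
\bar m=n-|\mathcal A|,\qquad p=\begin{cases}1&\text{if }\mathcal J=\emptyset,\\ 1/2&\text{otherwise.}\end{cases}
$$

For a weight vector $\omega>0$, the iterate is the unique positive solution of
$$
\lambda=\nabla f(x),\qquad X\lambda=\mu\omega. \tag{5}
$$
Thus $x$ minimizes $f(x)-\mu\sum_i\omega_i\log x_i$. These points form a weighted central path. They satisfy $\|F_\mu(x,\lambda)\|=O(\mu)$, as required in [3].

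We consider two *targets* $(x^+,\lambda^+)$: the Newton iterate $(x+\Delta x^N,\lambda+\Delta\lambda^N)$, and the point on the barrier trajectory with parameter $\mu^+$. A method now returns a primal-dual pair, and $\operatorname{err}(\mu)$ is its distance to the chosen target. With $d=x^+-x$, both targets satisfy $\lambda^+=\lambda+Hd$. Write
$$
\theta_i=\frac{x_i}{x_i+\lambda_i}=\frac1{1+D_{ii}}.
$$

**Lemma 4.1.** *As $\mu\to0$, uniformly for $H\succ0$ and $\omega>0$ in compact sets,*
$$
(x_i,\lambda_i)=\begin{cases}(\Theta(\mu),\Theta(1))&i\in\mathcal A,\\ (\Theta(1),\Theta(\mu))&i\in\mathcal I,\\ (\Theta(\sqrt\mu),\Theta(\sqrt\mu))&i\in\mathcal J.\end{cases}
$$
*In particular, $\theta_i=\Theta(\mu)$ on $\mathcal A$ and $\theta_i=\Theta(1)$ elsewhere. Moreover, $\|(I+D)^{-1}b\|=O(\mu^p)$. The iterate and both targets are within $O(\sqrt\mu)$ of $(x^*,\lambda^*)$.*

*Proof.* We have
$$
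(x-x^*)^TH(x-x^*)=(x-x^*)^T(\lambda-\lambda^*)\le\mu e^T\omega.
$$
Hence $x-x^*$ and $\lambda-\lambda^*$ are $O(\sqrt\mu)$. Together with $x_i\lambda_i=\Theta(\mu)$, this gives the componentwise orders. The same argument applies to the trajectory target, which has weights $\sigma e$.

The $i$th component of $(I+D)^{-1}b$ is $\mu(\sigma-\omega_i)/(x_i+\lambda_i)=O(\mu^p)$. Finally,
$$
(I+D)(H+D)^{-1}=I+(I-H)(H+D)^{-1} \tag{6}
$$
is bounded. Applying its transpose to $(I+D)^{-1}b$ gives $\Delta x^N=O(\mu^p)$, and $\Delta\lambda^N=H\Delta x^N$. ∎

### 4.1 Attainable orders

We first record what can be achieved. Part (c) concerns the approximate higher-order step of [3, Section 3.1], in its complementarity-based form. That step is studied numerically in [3], without an error bound.

**Proposition 4.2.** *Fix $H\succ0$ and $\omega>0$, and let the iterate be given by (5).*

*(a) Let $\underline H$ and $\overline H$ be fixed positive multiples of $I$ that satisfy Assumption 1. Algorithm 1 with $s$ solves of size $\bar m$ approximates the Newton iterate within $O(\mu^{s+p})$.*

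*(b) If $\mathcal J=\emptyset$, then $s$ solves of size $\bar m$ suffice to approximate the trajectory target within $O(\mu^{s+1})$.*

*(c) Let $\mathcal J=\emptyset$. In the matrix of (1), replace $x_i$ by $\mu^+/\lambda_i$ for $i\in\mathcal A$, and $\lambda_i$ by $\mu^+/x_i$ for $i\in\mathcal I$. The resulting unit step ends within $O(\mu^3)$ of the trajectory target.*

*Proof.* For (a), we have $\kappa_i-1=\Theta(\theta_i)$ and $\Gamma_{ii}^{1/2}=\Theta(\theta_i)$. By Lemma 4.1, $q_{\bar m+1}=O(\mu)$ and $\varepsilon_0=O(\mu^p)$. Apply Proposition 3.1 and recover $\Delta\lambda$ from (2).

For (b), write $u=(x_{\mathcal I},\lambda_{\mathcal A})$ and $w=(\lambda_{\mathcal I},x_{\mathcal A})$. On the set $\lambda=\nabla f(x)$ we have $u=\phi(w)$ for a fixed affine map $\phi$. Evaluating $\phi$ takes one solve with $H_{\mathcal I\mathcal I}$.

The target satisfies $u^+=\phi(\mu^+/u^+)$, with componentwise division. Both $w$ and $w^+$ are $O(\mu)$, so $u-u^+=O(\mu)$. The map $u\mapsto\phi(\mu^+/u)$ has Lipschitz constant $O(\mu)$ near $u^+$. Hence $s$ iterations give errors $O(\mu^{s+1})$ in both $u$ and $w$.

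For (c), the new point satisfies $u'=\phi(w')$ and
$$
w_i'=\mu^+/u_i-\mu^+(u_i'-u_i)/u_i^2.
$$
Taylor expansion gives
$$
w_i^+=\mu^+/u_i-\mu^+(u_i^+-u_i)/u_i^2+O(\mu^3).
$$
Therefore $\|w'-w^+\|\le O(\mu)\|u'-u^+\|+O(\mu^3)$. Since $\|u'-u^+\|=O(\|w'-w^+\|)$, both differences are $O(\mu^3)$. ∎

### 4.2 A lower bound for almost every problem

We track the distance from $d$ to the space of vectors on which $H$ is known. The plan is to show that a reduced solve rarely shrinks this distance by much more than a factor $\theta_i$ determined by its size.

For a subspace $V\subseteq\mathbb R^n$, let
$$
\mathcal E_V=\{E=E^T:\operatorname{diag}(E)=0,\ EV=0\}.
$$
These are the perturbations that preserve the diagonal of $H$ and its action on $V$. The first lemma shows that they can still move $Hd$ in many directions.

**Lemma 4.3.** *Let $\dim V=\nu$ and $\rho=\operatorname{dist}(d,V)>0$. There is a subspace $\mathcal W$ of codimension at most $2\nu+1$ such that each $w\in\mathcal W$ equals $Ed$ for some $E\in\mathcal E_V$ with $\|E\|\le n\|w\|/\rho$.*

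*Proof.* Take a basis matrix of $V^\perp$. Multiply it on the right by the inverse of a full-size square submatrix of largest absolute determinant. The resulting basis matrix $Z$ contains an identity matrix, and its entries are at most one in absolute value by Cramer's rule.

Each column of $Z$ thus has at most $\nu+1$ nonzeros and norm at most $\sqrt n$. Also $Z^TZ\succeq I$, so $\|Z^Td\|\ge\rho$. Normalizing a suitable column gives a unit vector $z\perp V$ with at most $\nu+1$ nonzeros and $|z^Td|\ge\rho/n$.

Let $y\perp V$ vanish on the support of $z$. Then $E=yz^T+zy^T$ belongs to $\mathcal E_V$ and satisfies $\|E\|=\|y\|$ and $\|Ed\|\ge\|y\|\rho/n$. Take $\mathcal W$ to be the image of the injective linear map $y\mapsto Ed$. ∎

Fix $L>1$, and put $\mathcal K=\{H:L^{-1}I\preceq H\preceq LI\}$ and $\mathcal B=[L^{-1},L]^n$. Below, $c$ and $C$ denote positive constants that depend only on $n$, $L$, $\sigma$ and $(x^*,\lambda^*)$. We take $\mu$ below a threshold with the same dependence.

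Fix an iterate $(x,\lambda)$ that arises from some $(H,\omega)\in\mathcal K\times\mathcal B$. Number the variables so that $\theta_1\ge\dots\ge\theta_n$. A *slice with subspace $V$* is an affine space $\mathcal F=H_0+\mathcal E_V$ of symmetric matrices such that
$$
x-x^*\in V,\qquad H_0(x-x^*)=\lambda-\lambda^*.
$$
Every positive definite matrix in a slice has the same iterate (5), but $d=d(H)$ varies. Put $\rho_V(H)=\operatorname{dist}(d(H),V)$. Volume on a slice refers to the Frobenius norm.

**Lemma 4.4.** *Let $\mathcal F$ be a slice with $\dim V\le\nu$, and let $t>0$. For either target, the following hold.*

*(a) If $Y$ is a subspace and $\dim Y+2\nu+2\le i\le n$, then*
$$
\operatorname{vol}\{H\in\mathcal F\cap\mathcal K:\operatorname{dist}(d(H),Y)<t\,\theta_i\,\rho_V(H)\}\le Ct.
$$

*(b) If $2\nu+2\le n$, then for every fixed pair $(\hat x,\hat\lambda)$,*
$$
\operatorname{vol}\{H\in\mathcal F\cap\mathcal K:\|(\hat x,\hat\lambda)-(x^+,\lambda^+)\|<t\,\rho_V(H)\}\le Ct.
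$$

*Proof.* Let $H_1,H_2\in\mathcal F\cap\mathcal K$, and use the same subscripts for their targets. Then
$$
\lambda_1^+-\lambda_2^+=-\bar D(d_1-d_2). \tag{7}
$$
Here $\bar D=D$ for the Newton target and $\bar D=\mu^+(X_1^+X_2^+)^{-1}$ for the trajectory target. By Lemma 4.1, $cD\preceq\bar D\preceq CD$.

Combining (7) with $\lambda^+=\lambda+Hd$ gives
$$
(I+D)(d_1-d_2)=-(I+D)(H_1+\bar D)^{-1}(H_1-H_2)d_2. \tag{8}
$$
The matrix $(I+D)(H_1+\bar D)^{-1}$ is bounded, by (6) applied to $\bar D$. Its inverse is also bounded. Since $H_1-H_2$ annihilates $V$,
$$
\|(I+D)(d_1-d_2)\|\le C\rho_V(H_2)\|H_1-H_2\|. \tag{9}
$$
In particular, all values of $\rho_V$ on $\mathcal F\cap\mathcal K$ are within constant factors of one number $\rho$. If $\rho=0$, both sets are empty, so assume $\rho>0$. Lemma 4.1 gives $\rho\le C\sqrt\mu$.

Let $T(H)=(I+D)(H+\bar D)^{-1}$, with $\bar D$ evaluated at $H_1=H_2=H$. By (8), the derivative of $(I+D)d(H)$ in a direction $E\in\mathcal E_V$ is $-T(H)Ed(H)$. By (9), every component $l$ satisfies
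$$
\frac{|(d_1-d_2)_l|}{x_l}\le\frac{C\rho}{x_l+\lambda_l}\|H_1-H_2\|\le C\|H_1-H_2\|.
$$
Hence $T(H)^{-1}$, and therefore $T(H)$, has Lipschitz constant at most $C$. Together with (9) and $\|Ed(H)\|\le C\rho\|E\|$, this gives
$$
\|T(H_1)Ed_1-T(H_2)Ed_2\|\le C\rho\|E\|\,\|H_1-H_2\|. \tag{10}
$$

Let $\Pi$ be the orthogonal projector onto a subspace $N$ of dimension at least $2\nu+2$, and let $y\in\mathbb R^n$. We claim that
$$
\operatorname{vol}\{H\in\mathcal F\cap\mathcal K:\|\Pi((I+D)d(H)-y)\|<t\rho\}\le Ct. \tag{11}
$$
Take $H_0\in\mathcal F\cap\mathcal K$ and apply Lemma 4.3 to $d(H_0)$. By counting dimensions, $N\cap T(H_0)\mathcal W$ contains a unit vector $a$. Thus there is an $E\in\mathcal E_V$ with $\|E\|=1$ and
$$
a^TT(H_0)Ed(H_0)\ge c\rho.
$$
By (10), half of this bound persists on the part of $\mathcal F\cap\mathcal K$ within a fixed distance of $H_0$. On this convex set, the function $a^T((I+D)d(H)-y)$ decreases along $E$ at rate at least $c\rho/2$. Each line parallel to $E$ therefore meets the set in (11), within this neighborhood, in length at most $Ct$. Fubini's theorem and a covering by at most $C$ such neighborhoods prove (11).

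For (a), let $N$ consist of the vectors $a$ supported on the first $i$ coordinates with $(I+D)a\perp Y$. Then $\dim N\ge2\nu+2$, and $\|(I+D)a\|\le\|a\|/\theta_i$ on $N$. Hence
$$
\operatorname{dist}(d,Y)\ge\theta_i\|\Pi(I+D)d\|,
$$
and (11) applies with $y=0$.

For (b), suppose that $H_1$ and $H_2$ both belong to the set. By (7), $\|(I+D)(d_1-d_2)\|<Ct\rho$. Fix $H_2$ and apply (11) with $N=\mathbb R^n$ and $y=(I+D)d_2$. ∎

To use these volume bounds, we need the distribution of $H$ given the answers. For matrix-vector products, a Gaussian matrix remains Gaussian under conditioning, and this underlies lower bounds such as [12]. In a solve, the vector $v$ itself depends on $H$. We show that this only introduces a polynomial weight.

Call a distribution on a slice $\mathcal F$ *regular* if its density is proportional to $|\pi(H)|\exp(-\|H\|_F^2/2)$, where $\pi$ is a nonzero polynomial on $\mathcal F$ with $\deg\pi+\dim\mathcal F\le n^2$.

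**Lemma 4.5.** *Regular densities are bounded by a constant that depends only on $n$.*

*Let $H$ have a regular distribution on a slice $\mathcal F$, and consider a solve that does not fail on all of $\mathcal F$. Then it fails with probability zero. Almost surely, conditionally on its answer $(v,w)$, the matrix $H$ has a regular distribution on the slice $\{H\in\mathcal F:Hv=w\}$.*

*Proof.* Use orthonormal coordinates $y$ on $\mathcal F$, centered at its point of least Frobenius norm. The supremum and the integral of $|\pi(y)|\exp(-\|y\|^2/2)$ are two norms on a finite-dimensional space of polynomials. Their equivalence proves the first assertion.

Let $V$ be the subspace of $\mathcal F$, and let $\mathcal U_0\subseteq\mathcal F$ be the set where the solve does not fail. It is nonempty and Zariski open, so it has full measure. On it, $v(H)$ is rational. Put
$$
\mathcal T(H)=\{E\in\mathcal E_V:Ev(H)=0\}.
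$$
By (S2), the matrices with the same answer as $H$ form the set $(H+\mathcal T(H))\cap\mathcal U_0$.

Choose $H_0\in\mathcal U_0$ that minimizes $\dim\mathcal T(H_0)$. Let $\mathcal T=\mathcal T(H_0)$, and let $\mathcal N$ be its orthogonal complement in $\mathcal E_V$. Define
$$
\mathcal U_1=\{H\in\mathcal U_0:\mathcal N\cap\mathcal T(H)=\{0\}\}.
$$
On $\mathcal U_1$, minimality gives $\mathcal E_V=\mathcal N\oplus\mathcal T(H)$. Consequently,
$$
\mathcal T(H)=\{E+R(H)E:E\in\mathcal T\}
$$
for a linear map $R(H):\mathcal T\to\mathcal N$. Also, $H+\mathcal T(H)$ meets $H_0+\mathcal N$ in a single point $\zeta(H)$. Both $R$ and $\zeta$ are rational, without poles on $\mathcal U_1$.

Put $\mathcal U_2=\{H\in\mathcal U_1:\zeta(H)\in\mathcal U_0\}$. This set is Zariski open and contains $H_0$, so it has full measure. On $\mathcal U_2$, the matrices $H$ and $\zeta(H)$ have the same answer. Thus the answer and $\zeta(H)$ determine each other.

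Now consider
$$
\Psi(\zeta,E)=\zeta+E+R(\zeta)E,\qquad \zeta\in(H_0+\mathcal N)\cap\mathcal U_1,\quad E\in\mathcal T.
$$
It maps $\Psi^{-1}(\mathcal U_0)$ diffeomorphically onto $\mathcal U_2$. Its inverse sends $H$ to $\zeta(H)$ and the $\mathcal T$-component of $H-H_0$. For each $\zeta$, the restriction to $\Psi^{-1}(\mathcal U_0)$ removes only a null set of $E$.

The Jacobian determinant of $\Psi$ is
$$
J(\zeta,E)=\det\big(I_{\mathcal N}+\partial_\zeta(R(\zeta)E)\big).
$$
This is a polynomial in $E$ of degree at most $\dim\mathcal N$. Given $\zeta$, the density of $E$ is proportional to $|\pi(\Psi)J|\exp(-\|\Psi\|_F^2/2)$. The map $E\mapsto\Psi(\zeta,E)$ is an affine bijection onto the new slice. The degree has increased by at most $\dim\mathcal N$, and the dimension has decreased by $\dim\mathcal N$. Hence the conditional distribution is regular. ∎

In the next theorem, methods are assumed to be Borel measurable in their data and their random choices.

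**Theorem 4.6.** *Fix $(x^*,\lambda^*)$ with $|\mathcal J|\ne1$, one of the two targets, and sizes $m_1,\dots,m_k\le n-3k-3$. Let $s$ be the number of indices $j$ with $m_j>\bar m-3k-3$.*

*Consider a randomized method with these sizes, which may also be given $(x^*,\lambda^*)$ and the diagonal of $H$. Run it afresh at the iterate (5) for each $\mu=\sigma^i$, $i=1,2,\dots$. Then for Lebesgue-almost every pair $H\succ0$, $\omega>0$, with probability one,*
$$
\limsup_{i\to\infty}\frac{\operatorname{err}(\mu)}{\mu^{s+p}}>0,\qquad
\lim_{i\to\infty}\frac{\operatorname{err}(\mu)}{\mu^{s+p+\delta}}=\infty\quad\text{for every }\delta>0.
$$

*Proof.* Put $V_0=\operatorname{span}(x-x^*)$ and $\rho_0=\operatorname{dist}(d,V_0)$.

*Step 1: one slice.* Fix $\mu$, the iterate, the diagonal of $H$ and the random choices of the method. The symmetric matrices consistent with these data form a slice $\mathcal F_0$ with subspace $V_0$. Suppose that it meets $\mathcal K$, and draw $H$ from the regular distribution on $\mathcal F_0$ with $\pi=1$. Runs that fail have infinite error and can be disregarded.

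Let $V_j$ be spanned by $V_0$ and the vectors $v$ from the first $j$ answers. Then $\dim V_j\le j+1$. Put $\rho_j=\rho_{V_j}(H)$. By Lemma 4.5 and induction, given the first $j$ answers, $H$ has density at most $C$ on a slice with subspace $V_j$.

By (S1), $V_j$ lies in a space $Y$ of dimension at most $m_j+j+1$ that is determined before the $j$th answer. Lemma 4.4(a), with $\nu=j$, gives
$$
\mathbb P\big(H\in\mathcal K,\ \rho_j<t\,\theta_{m_j+3j+3}\,\rho_{j-1}\big)\le Ct.
$$
Since $n\ge3k+3\ge2k+4$, Lemma 4.4(b) applies with $\nu=k+1$ and gives
$$
\mathbb P\big(H\in\mathcal K,\ \operatorname{err}(\mu)<t\rho_k\big)\le Ct.
$$
By Lemma 4.1, $\theta_i\ge c$ for $i\le\bar m$, and $\theta_i\ge c\mu$ for all $i$. Hence $\prod_j\theta_{m_j+3j+3}\ge c_0\mu^s$ for a constant $c_0>0$. Call the data *exceptional* if
$$
H\in\mathcal K\quad\text{and}\quad \operatorname{err}(\mu)<c_0\,t^{k+1}\mu^s\rho_0. \tag{12}
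$$
A union bound shows that (12) has probability at most $Ct$.

The Gaussian density is at least $c$ on $\mathcal F_0\cap\mathcal K$. Let $\mathcal K'$ be defined like $\mathcal K$, with $2L$ in place of $L$. Then $\mathcal F_0\cap\mathcal K'$ contains a ball of $\mathcal F_0$ of radius $c$. It follows that
$$
\operatorname{vol}\{H\in\mathcal F_0:\text{(12) holds}\}\le Ct\operatorname{vol}(\mathcal F_0\cap\mathcal K'). \tag{13}
$$
This holds trivially for slices that do not meet $\mathcal K$.

*Step 2: integration over the slices.* For fixed $H\in\mathcal K'$, change variables from $\omega$ to $x$ by (5). The Jacobian $\det(\partial\omega/\partial x)$ is $\mu^{-n}\det(\Lambda+XH)$. It is within constant factors of $\mu^{-n}\prod_i(x_i+\lambda_i)$, because $c(I+D)\preceq H+D\preceq C(I+D)$.

Lebesgue measure on $\mathcal K'\times\mathcal B$ is therefore comparable to
$$
\mu^{-n}\prod_i(x_i+\lambda_i)\ \mathbf 1[X\lambda/\mu\in\mathcal B]\ dH\,dx,\qquad H\in\mathcal K',\quad x>0,
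$$
where $\lambda=\lambda^*+H(x-x^*)$. For fixed $x$, the slices $\mathcal F_0$ are the parallel translates of $\mathcal E_{V_0}$, and the weight is constant on each of them.

Integrating (13) shows that the exceptional pairs in $\mathcal K\times\mathcal B$ have measure at most $Ct\operatorname{vol}(\mathcal K'\times\mathcal B)\le Ct$. By Fubini's theorem, the same bound holds for the product of Lebesgue measure and the law of the random choices.

*Step 3: the limit.* Take $t=i^{-2}$ at $\mu=\sigma^i$. By the Borel–Cantelli lemma, almost everywhere,
$$
\operatorname{err}(\mu)\ge c_0\,i^{-2k-2}\mu^s\rho_0\quad\text{for all large } i.
$$
Next, if $\operatorname{err}(\mu)/(\mu^s\rho_0)\to0$, then for each fixed $t$ the event (12) holds for all large $i$. By Fatou's lemma, this happens on a set of measure at most $Ct$. As $t$ is arbitrary, that set is null.

Let $L$ run through the integers. Both assertions now follow if $\rho_0=\Omega(\mu^p)$ whenever the entries of $\omega$ are distinct.

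*Step 4: the initial distance.* Suppose instead that $\rho_0=o(\mu^p)$ along a sequence $\mu\to0$. There are then scalars $\alpha$ with
$$
x^+-x^*=\alpha(x-x^*)+o(\mu^p),\qquad \lambda^+-\lambda^*=\alpha(\lambda-\lambda^*)+o(\mu^p).
$$
The second relation is the first multiplied by $H$.

Put $\xi_l=x_l^+/x_l$ and $\eta_l=\lambda_l^+/\lambda_l$. The Newton target satisfies $\xi_l+\eta_l-1=\sigma/\omega_l$, and the trajectory target satisfies $\xi_l\eta_l=\sigma/\omega_l$. Lemma 4.1 leaves two cases.

- If $\mathcal J=\emptyset$, then for each $l$, one of $\xi_l,\eta_l$ is $\alpha+o(1)$ and the other is $1+o(1)$. Thus $\alpha\to\sigma/\omega_l$ for every $l$.
- If $|\mathcal J|\ge2$, then both are $\alpha+o(1)$ for $l\in\mathcal J$. Depending on the target, $2\alpha-1$ or $\alpha^2$ tends to $\sigma/\omega_l$ for every $l\in\mathcal J$.

Both cases contradict the distinctness of the weights. ∎

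Take $k=1$, $\mathcal J=\emptyset$ and $|\mathcal A|\ge6$. The theorem then covers both variants of the full approximate solution of [3], and shows that their order $\mu^2$ is optimal among single solves of size at most $n-6$. More generally, if $|\mathcal A|\ge3k+3$, Proposition 4.2(a) attains the lower bound for the Newton target with $s$ solves of size $\bar m$. Proposition 4.2(c) shows that the restriction on the size cannot be dropped for the trajectory target.

The thresholds $\mu^{2/3}$ and $\mu^{3/4}$ used in [3] lie between $\mu$ and $\sqrt\mu$. By Lemma 4.1, along (5) they eventually select exactly the $\bar m$ variables in $\mathcal I\cup\mathcal J$. Under the hypotheses of Theorem 4.6, this is within $3k+2$ of the smallest size that improves the order at all.

## 5 Conclusions

For deterministic methods and Hessians between known diagonal bounds, we have determined the worst-case value of a reduced solve, up to a shift of its size by a multiple of the number of solves. Principal subsystems chosen from the current iterate achieve this value.

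For almost every strictly convex quadratic problem and weighted path, the order in $\mu$ has a threshold at the number $\bar m$ of zero multipliers. Under the hypotheses of Theorem 4.6, solves of size at most $\bar m-3k-3$ gain nothing. For the Newton target, each solve of size $\bar m$ gains one order, and sizes up to $n-3k-3$ gain no more.

The lower bounds are statements about the model of Section 2. They do not cover methods that read all entries of the Hessian or retain information from earlier barrier parameters. Theorem 4.6 excludes the case of exactly one degenerate constraint. It also says nothing about a prescribed sparsity pattern, since such Hessians form a null set. For the trajectory target of a degenerate problem, we do not claim that the lower bound is attained.

## Appendix: The general case

For bounds $l\le x\le u$ with multipliers $\lambda^l$ and $\lambda^u$, the condensed Newton system is again $(H+D)\Delta x^N=b$, where
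$$
D_{ii}=\frac{\lambda_i^l}{x_i-l_i}+\frac{\lambda_i^u}{u_i-x_i},\qquad
b_i=-[\nabla f(x)]_i+\frac{\mu^+}{x_i-l_i}-\frac{\mu^+}{u_i-x_i}.
$$
Terms belonging to infinite bounds are omitted. The proofs in Section 3 use only Assumption 1 and the fact that $D$ is diagonal. Proposition 3.1 and Theorem 3.3 therefore hold as stated, with $\kappa_i=(D_{ii}+\overline H_{ii})/(D_{ii}+\underline H_{ii})$.
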